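# Active Learning Beyond Realizability via a Two-Sample Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the main theorem of Ganju, Aiyer, Sriraman and Sridharan on regression-based active learning without realizability. The original proof imports a localized Rademacher bound and moves back and forth between empirical and population distances. We instead compare each epoch directly with the next, using one inequality that follows from the regression oracle's own guarantee. The label bound then becomes a count, and the risk bound follows by integrating a pointwise estimate. The algorithm is unchanged, the oracle remains a black box, and the only probability inequality used is Markov's.

## 1 Introduction

We revisit multi-class active learning with a regression oracle, where a learner tries to reach small excess classification risk while requesting few labels. Ganju, Aiyer, Sriraman and Sridharan [GASS25, Theorem 4.2] showed that realizability can be dropped when the model class is convex. It suffices that, on each query region, the best model retains part of every gap between the true class probabilities.

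Their algorithm fits one model per epoch and places an empirical ball around it. It keeps querying wherever the ball's members disagree. Their analysis converts this ball into a population ball, bounds the probability of a query, and converts that probability back into a count. The first conversion relies on empirical process theory. It also introduces a Rademacher complexity, which is asserted without proof to be dominated by the oracle's rate.

Two observations remove this detour.

1. The disagreement coefficient in the theorem is a supremum over all distributions. It therefore applies to the empirical distribution of the next epoch, where it counts queries directly. So we only need to compare two finite samples.
2. The oracle also works for all distributions. Its outputs on short lists of sample points approximate every model on both samples, and there are few such lists. So a union bound gives the comparison.

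We obtain the theorem with explicit constants. Two constants in the printed statement are wrong if read literally, and Section 4 explains how they must be read.

**Related Work:** We know of no proof of the theorem other than that of [GASS25]. The algorithm and the assumption are theirs. So is the calibration estimate behind (5) and (6) below, which extends [BJM06]. Earlier regression-based analyses include [HY19, ZN22]. The value function disagreement coefficient is due to [FRSX20]. Testing a worst-case disagreement coefficient on finitely supported distributions appears in [HY15].

The techniques behind our two-sample inequality are known. Boosting a learner into a compression scheme goes back to [Fre95] and was developed in [MY16, DMY16]. The real-valued form closest to ours is in [Kég03, HKS19]. Random swaps between two samples come from [VC71]. Bounding a sum of squares with a separate union bound at each magnitude follows the restricted isometry proofs of [Bou14, HR16]. Our contribution is to drive these techniques with the oracle alone, and to reduce the analysis of the algorithm to the resulting inequality.

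## 2 Preliminaries

**Regression-Based Classification:** We use the setting of [GASS25], with the usual measurability conventions. Examples are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times[K]$, where $K\ge2$. The vector $\eta(x)$ is the conditional law of the label. The model class $\mathcal F$ is a convex set of functions $\mathcal X\to\mathbb R^K$.

The surrogate loss is $\ell(v,y)=\Phi(v)-v[y]$, and its link $\phi=\nabla\Phi$ maps scores to probability vectors. For all scores $u,v$ attained by $\mathcal F$,
$$
\Phi(u)-\Phi(v)-\langle\phi(v),u-v\rangle\ge\tfrac\beta2\|u-v\|^2,
\qquad
\|\phi(u)-\phi(v)\|\le L\|u-v\|, \tag{1}
$$
where the norm is Euclidean. A function $f$ predicts $c_f(x)=\arg\max_c\phi(f(x))[c]$, with a fixed rule for ties.

For a distribution $P$, let $\mathcal E_P(f)$ be the surrogate risk of $f$ minus its infimum over $\mathcal F$. Let $\|g\|_P^2=\mathbb E_P\|g(x)\|^2$.

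**Definition 2.1 (Offline Regression Oracle).** The oracle is a map from labeled samples to $\mathcal F$. For every $P$, given $j$ i.i.d. examples from $P$, its output $g$ satisfies $\mathcal E_P(g)\le\mathsf{comp}(\mathcal F,\delta,j,K)/j$ with probability at least $1-\delta$. As in [GASS25], the rate $\mathsf{comp}$ is positive and nondecreasing in $j$.

**Additional Notation and Definitions:** For a probability vector $v$, let $\mathsf{gap}(v,c)=\max_{c'}v[c']-v[c]$, and let $\mathsf{margin}(v)$ be the difference between its two largest entries. Put
$$
\Delta_f(x)=\mathsf{gap}(\eta(x),c_f(x)),\qquad p(\gamma)=\mathbb P[\mathsf{margin}(\eta(x))\le\gamma].
$$
The excess classification risk over the Bayes classifier is $\mathcal E_{0\text{-}1}(f)=\mathbb E\,\Delta_f(x)$.

Fix a confidence parameter $\delta\in(0,1)$ and a sample size $n=2^M-1$. Set
$$
\delta_0=\frac{\delta}{24M},\qquad r=\Big\lceil\log_2\frac{6M}{\delta}\Big\rceil,\qquad \mathsf{comp}=\mathsf{comp}(\mathcal F,\delta_0,n,K),
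$$
$$
b=8\,\mathsf{comp}/\beta,\qquad \Lambda=2M(M+\log_2K),\qquad A=600M\Lambda b.
$$
Note that $2^r\delta_0<1/2$ and $\Lambda\ge4$.

Call $f\in\mathcal F$ *$j$-good for $P$* if $\mathcal E_P(f)\le\mathsf{comp}/j$. On $j\le n$ examples, the oracle returns a $j$-good function with probability at least $1-\delta_0$.

## 3 Prelude: Comparing Two Samples

We first express the oracle's guarantee in terms of distances. This uses the standard midpoint and two-point arguments.

**Lemma 1.** *Let $1\le j\le n$ and $f,f'\in\mathcal F$.*

*(a) If $f$ and $f'$ are $j$-good for $P$, then $\|f-f'\|_P^2\le b/j$.*

*(b) If $P$ draws the label of $x$ from $\phi(f(x))$, then $f$ is $j$-good for $P$.*

*(c) If $j\le r$, then $\|f(x)-f'(x)\|^2\le9b/j$ for every $x$.*

*Proof.* (a) The midpoint $w=(f+f')/2$ lies in $\mathcal F$. By (1),
$$
\mathcal E_P(f)+\mathcal E_P(f')\ge\mathbb E_P[\Phi(f)+\Phi(f')-2\Phi(w)]\ge\tfrac\beta4\|f-f'\|_P^2 .
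$$

(b) Given $x$, the expected loss of a score $u$ minus that of $v=f(x)$ is $\Phi(u)-\Phi(v)-\langle\phi(v),u-v\rangle\ge0$. Hence $\mathcal E_P(f)=0$.

(c) Let $P$ and $P'$ be supported on the single input $x$, with label laws $\phi(f(x))$ and $\phi(f'(x))$. Let $\bar P=(P+P')/2$. A sample of size $j$ is at most $2^j$ times as likely under $P$ as under $\bar P$. Since $\delta_0+2^j\delta_0<1$, some oracle output $g$ is $j$-good for both $P$ and $\bar P$. Likewise, some $g'$ is $j$-good for both $P'$ and $\bar P$. By (a) and (b), each step of the chain $f(x),g(x),g'(x),f'(x)$ has length at most $\sqrt{b/j}$. ∎

Given a region $Q\subseteq\mathcal X$ and an unlabeled sample $U$, write
$$
\|g\|_U^2=\sum_{x\in U}\mathbf 1_Q(x)\|g(x)\|^2 .
$$
Write $\#_U(W)$ for the number of entries of $U$ in a set $W$. Both count repeated points with multiplicity.

**Proposition 1 (Two-Sample Inequality).** *Fix $Q\subseteq\mathcal X$ and $f^*\in\mathcal F$. Let $U,U'$ be independent i.i.d. samples from the same distribution, each of size $s\le2^{M-1}$. With probability at least $1-2^{-r}$,*
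$$
\|f-f^*\|_U^2\le16\,\|f-f^*\|_{U'}^2+A\qquad\text{for all }f\in\mathcal F .
$$

*Proof.* Condition on the $s$ unordered pairs formed by corresponding entries of $U$ and $U'$. Independent fair coins then decide which member of each pair lies in $U$. Let $Z$ be the set of points that occur, so that $|Z|\le2^M$. Put $d_f(z)=\mathbf 1_Q(z)\|f(z)-f^*(z)\|$.

*Describing level sets.* Fix $j\le n$ and put $a=3\sqrt{b/j}$. Let $\mathcal G_j$ be the set of oracle outputs on lists in $(Z\times[K])^j$. Let $\mathcal W_j$ consist of the sets
$$
\{z\in Z:\ d_{g_t}(z)>3a\text{ for more than }M\text{ indices }t\},\qquad g_1,\dots,g_{2M}\in\mathcal G_j .
$$
This family does not depend on the coins, and $|\mathcal W_j|\le(2^MK)^{2Mj}=2^{j\Lambda}$. We claim that for every $f\in\mathcal F$, some $W\in\mathcal W_j$ satisfies
$$
\{z\in Z:d_f(z)>4a\}\subseteq W\subseteq\{z\in Z:d_f(z)>2a\}. \tag{2}
$$

Say that $g$ *misses* $z$ if $\|g(z)-f(z)\|>a$. Given any distribution $\mu$ on $Z$, run the oracle on $j$ points from $\mu$ with labels drawn from $\phi\circ f$. By Lemma 1(a,b), some output $g\in\mathcal G_j$ has $\|g-f\|_\mu^2\le b/j$. By Markov's inequality, it misses a set of $\mu$-measure at most $1/9$.

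Start with weight $1$ on each point of $Z$. For $t=1,\dots,2M$, choose such a $g_t$ for the normalized weights, and quadruple the weights of the points it misses. Each round multiplies the total weight by at most $4/3$. The final total is at most $2^M(4/3)^{2M}<4^M$, so every point is missed fewer than $M$ times. Thus at each $z$, more than $M$ indices satisfy $|d_{g_t}(z)-d_f(z)|\le a$. This proves (2).

*Comparing counts.* For a fixed $W$, we have $\mathbb E\,2^{\#_U(W)/2-\#_{U'}(W)}\le1$. Indeed, a pair with zero, one or two members in $W$ contributes a factor $1$, $(\sqrt2+\frac12)/2$ or $2^{-1/2}$. Hence
$$
\mathbb P\big[\#_U(W)>2\#_{U'}(W)+2j(\Lambda+1)\big]\le2^{-j(\Lambda+1)} .
$$
A union bound over $W\in\mathcal W_j$ and $r<j\le n$ costs at most $\sum_{j>r}2^{-j}=2^{-r}$. Outside this event, (2) gives, for all $f$ and all such $j$,
$$
\#_U\{d_f^2>144b/j\}\le2\,\#_{U'}\{d_f^2>36b/j\}+2j(\Lambda+1). \tag{3}
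$$
For $j\le\min\{r,n\}$, the left side is zero by Lemma 1(c). So (3) holds for every $j\le n$.

*Integrating.* For $144b/n\le u\le144b$, take $j=\lceil144b/u\rceil\le288b/u$ in (3) to get
$$
\#_U\{d_f^2>u\}\le2\,\#_{U'}\{d_f^2>u/8\}+576(\Lambda+1)b/u .
$$
The left side is at most $n$ for smaller $u$. It is zero for larger $u$, by Lemma 1(c) with $j=1$. Integration over $u>0$ yields
$$
\|f-f^*\|_U^2\le16\|f-f^*\|_{U'}^2+576(\Lambda+1)b\ln n+144b .
$$
The last two terms sum to at most $A$, since $\ln n\le0.7M$ and $\Lambda\ge4$. ∎

## 4 Multi-Class Active Learning

**The Assumption:** Let $\mathcal D_Q$ denote $\mathcal D$ conditioned on $x\in Q$.

**Assumption 1.** *There is a nondecreasing $\psi:[0,1]\to[0,1]$ with the following property. For each possible query region $Q$ of positive probability, the surrogate risk under $\mathcal D_Q$ has a minimizer $f_Q^*\in\mathcal F$ such that*
$$
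\mathsf{gap}(\phi(f_Q^*(x)),c)\ge\psi(\mathsf{gap}(\eta(x),c))\qquad\text{for all }c\text{ and almost every }x\in Q .
$$

This is implied by Assumption 2 of [GASS25], which requires the inequality for every $Q$ and also outside $Q$.

**The Algorithm:** The following is Algorithm 1 of [GASS25], written in terms of query regions. Its radius is $B$.

> Set $Q_1=\mathcal X$. For $m=1,\dots,M$:
>
> 1. Receive a sample $U_m$ of $n_m=2^{m-1}$ fresh inputs, and query those in $Q_m$.
> 2. Let $\hat f_m$ be the oracle's output on the examples just queried.
> 3. Set $\mathcal F_m=\{f\in\mathcal F:\sum_{x\in U_m}\mathbf 1_{Q_m}(x)\|f(x)-\hat f_m(x)\|^2\le B\}$.
> 4. Set $Q_{m+1}=\{x\in Q_m:c_f(x)\ne c_{f'}(x)\text{ for some }f,f'\in\mathcal F_m\}$.
>
> Return the function $\hat f$ that equals $\hat f_m$ on $Q_m\setminus Q_{m+1}$ for $m<M$, and equals $\hat f_M$ on $Q_M$.

**Definition 4.1 (Value Function Disagreement Coefficient, [FRSX20]).** The coefficient $\theta_{\rm val}(\mathcal F,\rho)$ is the least $\theta\in[1,\infty]$ such that
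$$
\mu\{x:\exists f\in\mathcal F,\ \|f(x)-f^*(x)\|>t,\ \|f-f^*\|_\mu\le\varepsilon\}\le\theta\,\varepsilon^2/t^2 \tag{4}
$$
for all distributions $\mu$ on $\mathcal X$, all $f^*\in\mathcal F$, all $t>\rho$ and all $\varepsilon>0$.

**Theorem 4.2.** *Let $\mathcal F$ be convex, let Assumption 1 hold, and let $B\ge2A$. With probability at least $1-\delta$, the output $\hat f$ and the number $N$ of queries satisfy both*
$$
\mathcal E_{0\text{-}1}(\hat f)\le\inf_{0<\gamma<1}\left\{\frac{1152\,L^2\,\mathsf{comp}}{\beta\,n}\sup_{a\in(\gamma,1]}\frac a{\psi^2(a)}+\gamma\,p(\gamma)\right\}
$$
*and*
$$
N\le\inf_{0<\gamma<1}\left\{\frac{516\,ML^2B}{\psi^2(\gamma)}\,\theta_{\rm val}\!\Big(\mathcal F,\frac{\psi(\gamma)}{2L}\Big)+2n\,p(\gamma)\right\}+r+2 .
$$

Here division by zero gives $\infty$. Values $\gamma\ge1$ would give only the trivial bounds. The proof is in Appendix A.

**This Statement vs. the Printed One:** We have $2A=O(\beta^{-1}\mathsf{comp}\,\log^2 n\,\log(nK))$. So the original radius $B=C\log^3(n)\,\mathsf{comp}$ is admissible, with $C$ depending only on $\beta$ and $\log K$. For $K\le n$ one can take $C=O(1/\beta)$. The original proof needs a radius containing both $1/\beta$ and a term linear in $K$.

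With this radius, the two bounds are the $\tilde O$ bounds of [GASS25, Theorem 4.2], without their multiplicative factor $\log\delta^{-1}$. As in the original proof, $\delta$ is rescaled for the union bound over epochs, and the additive term $r+2=O(\log(M/\delta))$ is absorbed into $\tilde O$. Two printed constants need care, as Appendix B shows.

- The printed risk bound has $L/\beta$ where ours has $L^2/\beta$, because the original proof does not square a Lipschitz constant. The two agree if hidden constants may depend on the loss. Ours is at least as strong when $L\le1$, as for the squared and logistic losses. With absolute constants and no normalization of the loss, the printed form is false.
- The printed label bound evaluates $\theta_{\rm val}$ at $\psi(\gamma)$. A constant factor inside this argument is necessary, even for the squared loss.

**This Proof vs. the Prior Proof:** The original argument uses seven lemmas and a passive learning proposition. One of the lemmas is imported from [Bou02, RST17], and rests on concentration of suprema, localized Rademacher averages and chaining. The table shows what replaces each part.

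| Task | [GASS25] | Here |
|---|---|---|
| Compare distances | Imported empirical process theorem | Proposition 1, by a finite union bound |
| Relate that comparison to the oracle | Asserts $Kn\log^3(n)\,\mathrm{Rad}_n^2(\mathcal F)=\tilde O(\mathsf{comp})$ | Not needed |
| Count queries | Population ball, query probability, two cases, Chernoff bounds in both directions | Apply (4) to the next epoch and add the low-margin points |
| Bound the risk | Passive bound under a conditional law, two cases | Integrate one pointwise inequality |

## 5 Discussion

The proof needs no complexity measure beyond the two that appear in the theorem. It also needs no bound on the scores, since Lemma 1(c) extracts one from the oracle. We close with two remarks.

**The Role of Convexity:** Convexity of $\mathcal F$ is used only in Lemma 1(a). The argument therefore applies to any class for which that implication holds.

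**The Size of the Radius:** The three logarithms in $B$ come from naming a labeled point, from the number of reweighting rounds, and from integrating over magnitudes. We do not know how many of them are necessary for an arbitrary oracle.

## Appendix A: Proof of Main Result (Theorem 4.2)

Write $f_m^*=f_{Q_m}^*$. If $Q_m$ has probability zero, choose any $f_m^*\in\mathcal F$; the claims about epoch $m$ then hold almost surely. In statements about epoch $m$, sample norms are restricted to $Q=Q_m$.

**The Good Event:** We show that the following hold together with probability at least $1-(6M-4)2^{-r}$.

1. For $m\le M$: $\ n_m\,\mathbb E_x[\mathbf 1_{Q_m}(x)\|\hat f_m(x)-f_m^*(x)\|^2]\le36b$.
2. For $m<M$: $\ f_m^*\in\mathcal F_m$.
3. For $m<M$ and all $f\in\mathcal F_m$: $\ \|f-f_m^*\|_{U_{m+1}}^2\le129B$.

Condition on the epochs before $m$, which fixes $Q_m$ and $f_m^*$. For $m<M$, split $U_{m+1}$ into halves $U'$ and $U''$. Then $U_m,U',U''$ are independent samples of equal size.

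*Property 1.* The number $k$ of queries in epoch $m$ is binomial with mean $\lambda=n_m\mathbb P[Q_m]$. Since $\mathbb E\,2^{-k}\le e^{-\lambda/2}$, we have $\lambda\le2(k+r)$ except with probability $2^{-r}$. As $\lambda\le n$, this gives $\lambda\le4j$ for $j=\min\{\max\{k,r\},n\}$.

Given $k$, the queried examples are i.i.d. from $\mathcal D_{Q_m}$. Except with probability $\delta_0\le2^{-r}$, we have $\|\hat f_m-f_m^*\|_{\mathcal D_{Q_m}}^2\le9b/j$. This follows from Lemma 1(a) if $k\ge r$, and from Lemma 1(c) otherwise. Multiplying the two bounds gives Property 1.

*Property 2.* Suppose Property 1 holds and Property 2 fails. Then
$$
\|\hat f_m-f_m^*\|_{U_m}^2>B\ge16\cdot72b+A .
$$
The sample $U'$ is independent of epoch $m$. By Property 1 and Markov's inequality, $\|\hat f_m-f_m^*\|_{U'}^2\le72b$ with conditional probability at least $1/2$. In that case the inequality of Proposition 1 fails for $(U_m,U')$. So the supposed event has probability at most $2\cdot2^{-r}$.

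*Property 3.* By Property 2 and the triangle inequality, every $f\in\mathcal F_m$ has $\|f-f_m^*\|_{U_m}^2\le4B$. Apply Proposition 1 to $(U',U_m)$ and to $(U'',U_m)$. Except with probability $2\cdot2^{-r}$, adding the two inequalities gives the bound $2(64B+A)\le129B$.

Each property costs at most $2\cdot2^{-r}$ per epoch, so a union bound proves the claim. Assume all three from now on.

**A Pointwise Inequality:** For almost every $x\in Q_m$ and every $f\in\mathcal F$,
$$
\psi(\Delta_f(x))\le\sqrt2\,\|\phi(f(x))-\phi(f_m^*(x))\|\le\sqrt2\,L\,\|f(x)-f_m^*(x)\|. \tag{5}
$$
To see this, let $v=\phi(f(x))$ and $v^*=\phi(f_m^*(x))$, with predicted labels $c$ and $c^*$. Assumption 1 and $v[c]\ge v[c^*]$ give
$$
\psi(\Delta_f(x))\le v^*[c^*]-v^*[c]\le\langle v^*-v,\mathbf e_{c^*}-\mathbf e_c\rangle .
$$
Now apply Cauchy–Schwarz and (1).

**Excess Risk:** Fix $\gamma$ such that $H=\sup_{a\in(\gamma,1]}a/\psi^2(a)$ is finite. If $0<\Delta_f(x)\le\gamma$, then $\mathsf{margin}(\eta(x))\le\gamma$. If $\Delta_f(x)>\gamma$, then $\Delta_f(x)\le H\psi^2(\Delta_f(x))$. So (5) gives, almost everywhere on $Q_m$,
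$$
\Delta_f(x)\le\gamma\,\mathbf 1\{\mathsf{margin}(\eta(x))\le\gamma\}+2L^2H\|f(x)-f_m^*(x)\|^2. \tag{6}
$$

On $Q_m\setminus Q_{m+1}$ with $m<M$, the output predicts the same label as $f_m^*$, by Property 2. There we use (6) with $f=f_m^*$, and its last term vanishes. On $Q_M$ we use (6) with $f=\hat f_M$. Integrating, and using Property 1 with $n_M\ge n/2$, gives
$$
\mathcal E_{0\text{-}1}(\hat f)\le\gamma\,p(\gamma)+144L^2Hb/n .
$$
This is the first bound.

**Label Complexity:** The infimum in the second bound is deterministic, and we may assume it is finite. Fix $\gamma$ attaining it to within $1$, and put $\rho=\psi(\gamma)/(2L)$.

Let $T$ be the number of the $n$ inputs with margin at most $\gamma$. Since $\mathbb E\,2^T\le e^{np(\gamma)}$, we have $T\le2np(\gamma)+r$ except with probability $2^{-r}$.

Now let $x$ be queried in epoch $m+1$ and have margin greater than $\gamma$. Two members of $\mathcal F_m$ disagree at $x$, so one of them, say $f$, has $\Delta_f(x)>\gamma$. By (5), almost surely $\|f(x)-f_m^*(x)\|\ge\sqrt2\rho$.

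Let $\mu$ be uniform on the $s$ entries of $U_{m+1}$ that lie in $Q_m$. If $s=0$, there are no queries to count. Otherwise, Property 3 says that $\|f-f_m^*\|_\mu^2\le129B/s$ for all $f\in\mathcal F_m$. Apply (4) to $\mu$, with $\varepsilon^2=129B/s$ and any $t\in(\rho,\sqrt2\rho)$. It shows that epoch $m+1$ has at most $129B\,\theta_{\rm val}(\mathcal F,\rho)/\rho^2$ queries of margin greater than $\gamma$.

The first epoch makes one query. Therefore
$$
N\le1+\frac{129MB\,\theta_{\rm val}(\mathcal F,\rho)}{\rho^2}+2np(\gamma)+r ,
$$
which gives the second bound. The total failure probability is at most $6M2^{-r}\le\delta$. ∎

## Appendix B: The Two Printed Constants

This appendix supports the comparison in Section 4. It is not used in the proof.

### B.1 The Factor $L/\beta$

Replace $\Phi(v)$ by $\Phi(sv)/s$ and $\mathcal F$ by $\mathcal F/s$, and rescale the oracle accordingly. The predicted probabilities and $\psi$ are unchanged. Both $L$ and $\beta$ are multiplied by $s$, and $\mathsf{comp}$ is divided by $s$. Thus $L^2\beta^{-1}\mathsf{comp}$ is invariant, while $L\beta^{-1}\mathsf{comp}\to0$ as $s\to\infty$.

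Apply this to the realizable one-point problems $\eta=(\frac12\pm\epsilon,\frac12\mp\epsilon)$, with $\gamma=\epsilon$. With absolute constants, the printed bound would let $n$ labels determine the sign with probability $1-\delta$, however small $\epsilon$ is. This is impossible for $\delta<1/2$.

The printed factor does hold when $L\le1$, by Theorem 4.2. It also holds when $\beta\le1$ and $\Phi$ is convex and $L$-smooth on all of $\mathbb R^K$. In that case the standard co-coercivity inequality gives
$$
\Phi(u)-\Phi(v)-\langle\phi(v),u-v\rangle\ge\|\phi(u)-\phi(v)\|^2/(2L).
$$
So Lemma 1 and Property 1 also hold for distances between the functions $\phi\circ f$, with $8L\,\mathsf{comp}$ in place of $b$. The first inequality in (5) then gives the risk bound with $L$ in place of $L^2/\beta$, and $L\le L/\beta$.

### B.2 The Scale of the Disagreement Coefficient

**Example 1.** Take the squared loss, $K=2$, and the uniform distribution on $d=\lceil n^{2/3}\rceil$ inputs. Let $\mathcal F$ contain all functions with values in $\{(q,1-q):0.4\le q\le1\}$, and let $\eta\equiv(1,0)$. The problem is realizable, so we may take $\psi(a)=a$. For fixed $\delta$, least squares is an oracle for which we may take $\mathsf{comp}=\Theta(d\log n)$ [LBW98].

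Any two scores are within $0.6\sqrt2<0.9$ of each other. Hence $\theta_{\rm val}(\mathcal F,0.9)=1$, and also $p(0.9)=0$. The printed bound at $\gamma=0.9$ would give $N=\tilde O(n^{2/3})$.

However, with probability tending to one, no input occurs more than $d\le B$ times. Changing $\hat f_m$ at one input to any allowed value then keeps it in $\mathcal F_m$. Every input stays in the query region, and $N=n$.
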